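# A Short Proof of the Limit Theorems for Momentum LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*— This correspondence derives the small-stepsize limit theorems of Sharma, Sethares, and Bucklew for the momentum LMS algorithm from one elementary deterministic inequality. For stationary ergodic data with finite second moments and nonsingular input correlation, the estimates almost surely follow a differential equation on finite intervals of rescaled time, uniformly over momentum factors in compact subsets of $(-1,1)$. If the gradient noise also obeys an invariance principle, the fluctuations about the noise-free run converge to an Ornstein–Uhlenbeck process. At equilibrium, this gives the known Gaussian law when first the stepsize tends to zero and then rescaled time tends to infinity.**

## I. Introduction

The least mean squares (LMS) algorithm [1] corrects its weight vector along an instantaneous estimate of the gradient. The momentum LMS (MLMS) algorithm of Proakis [2] also repeats a fraction of the previous correction:

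$$W_{k+1}=W_k+\mu(D_k-W_k^TX_k)X_k+\alpha(W_k-W_{k-1}). \tag{1}$$

The weights $W_k$ and inputs $X_k$ lie in $\mathbb R^d$, and the desired response $D_k$ is a scalar. The design parameters are the stepsize $\mu>0$ and the momentum factor $\alpha\in(-1,1)$.

Roy and Shynk [3] studied the moments of (1) under Gaussian and independence assumptions. Sharma, Sethares, and Bucklew [4] removed both assumptions. Their main result is that, with probability one (w.p. 1) and locally uniformly in $\alpha$, the estimates follow the ordinary differential equation (ODE) of LMS run at speed $1/(1-\alpha)$. They also found the Gaussian law of the fluctuations at equilibrium. Both statements are deduced from general theorems in a technical report [5], which extends the weak convergence theory of [6]. That theory proceeds by stopping the iterates, proving relative compactness, and identifying the limit points. We have not consulted [5], and we take the statements to be proved from [4].

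Later analyses use different hypotheses. Yuan, Ying, and Sayed [7] compare momentum and ordinary stochastic gradient methods when the gradient noise is conditionally centered. Kovachki and Stuart [8] obtain the rescaled ODE for deterministic gradients. Lee, Zummo, and Wu [9] obtain a stationary solution and a Gaussian limit after burn-in for i.i.d. data. Jin, Zheng, and Guo [10] prove tracking bounds for normalized MLMS with nonstationary data and a momentum factor of order $\mu$. None of these results contains the theorem of [4].

Our proof sums (1) once. Momentum then appears only through $W_n-\alpha W_{n-1}$, and its whole effect on the maximum error is a factor of at most $1/(1-|\alpha|)$. We average the data against the solution of the limiting equation, rather than against the iterates, so nothing has to be known about the iterates beforehand. The outcome is a single inequality (Lemma 1), and the two limit theorems are two substitutions into it. There are no stopping times, compactness arguments for the iterates, enlarged state vectors, or products of random matrices. Uniformity in $\alpha$ needs no separate argument.

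The ingredients have precedents. The combination $W_n-\alpha W_{n-1}$ is a coordinate in [7] and [9]. Freezing a slow function on blocks and applying Gronwall's inequality is classical averaging; see [11] and [12] for discrete-time averaging theory. Transferring a limit theorem from partial sums to a recursion, path by path, is also familiar in stochastic approximation [13], [14]. The contribution here is an arrangement of these ideas that gives both results briefly under the original hypotheses.

Section II contains the proof. Section III, which is not needed for it, gives an almost sure ODE limit for updates that are Lipschitz only in the mean. Section IV treats linear prediction.

## II. Momentum LMS

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $[\,\cdot\,]$ for the integer part. Sums over $k<n$ start at $k=0$. The hypotheses are as follows.

H1) The sequence $\{(X_k,D_k)\}_{k\ge0}$ is stationary and ergodic, with zero mean and finite second moments.

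H2) The matrix $R=E[X_0X_0^T]$ is positive definite.

H3) The algorithm starts at rest from a fixed vector: $W_{-1}=W_0=w_0$. (In [4], $w_0=0$.)

Put

$$A_k=X_kX_k^T,\quad b_k=D_kX_k,\quad P=E[b_0],\quad W^*=R^{-1}P,\quad \beta=\frac1{1-\alpha}.$$

Summing (1) over $k<n$ gives

$$W_n-\alpha W_{n-1}+\mu\sum_{k<n}A_kW_k=(1-\alpha)w_0+\mu\sum_{k<n}b_k. \tag{2}$$

Fix $T>0$ and $\alpha^*\in(0,1)$, and let $N=[T/\mu]$ and $\gamma=1/(1-\alpha^*)$. Define

$$\varepsilon_\mu=\max_{n\le N}\Big|\mu\sum_{k<n}(A_k-R)\Big|+\max_{n\le N}\Big|\mu\sum_{k<n}(b_k-P)\Big|,$$

$$c_\mu=T|R|+\mu\sum_{k<N}|X_k|^2,\qquad K_\mu=2\gamma(1+c_\mu)e^{\gamma c_\mu}.$$

By the ergodic theorem, the partial sums of $A_k-R$ and $b_k-P$ are $o(n)$ w.p. 1, so their maxima over $n\le N$ are $o(N)$. Also, $|A_k|=|X_k|^2=\operatorname{tr}A_k$. Hence, on one event of probability one that does not depend on $T$ or $\alpha^*$,

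$$\varepsilon_\mu\to0\quad\text{and}\quad K_\mu\to K\qquad(\mu\to0), \tag{3}$$

where $K$ is finite and nonrandom.

For a function $y$ on $[0,T]$ and an integer $m\ge1$, let

$$\|y\|=\sup_{t\le T}|y(t)|,\qquad \omega_m(y)=\sup_{|s-t|\le T/m}|y(s)-y(t)|.$$

The following lemma is deterministic. It holds for every realization of the data.

***Lemma 1:*** Let $|\alpha|\le\alpha^*$ and $\mu\le T/m$. Suppose that vectors $x_{-1}=x_0,x_1,\dots,x_N$ and a bounded measurable function $y$ satisfy, for some function $f$ and vectors $r_n$,

$$x_n-\alpha x_{n-1}+\mu\sum_{k<n}A_kx_k=f(n\mu)+r_n,\qquad 0\le n\le N, \tag{4}$$

$$(1-\alpha)y(t)+R\int_0^ty(s)\,ds=f(t),\qquad 0\le t\le T. \tag{5}$$

Then

$$\sup_{t\le T}|x_{[t/\mu]}-y(t)|\le K_\mu\Big(\max_{n\le N}|r_n|+m\varepsilon_\mu\|y\|+\omega_m(y)\Big). \tag{6}$$

*Proof:* Put $y_k=y(k\mu)$, $y_{-1}=y_0$, $e_k=x_k-y_k$, and $\omega=\omega_m(y)$. Subtracting (5) at $t=n\mu$ from (4) gives

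$$\begin{aligned}e_n-\alpha e_{n-1}+\mu\sum_{k<n}A_ke_k={}&r_n-\alpha(y_n-y_{n-1})+R\Big(\int_0^{n\mu}y(s)\,ds-\mu\sum_{k<n}y_k\Big)\\&-\mu\sum_{k<n}(A_k-R)y_k.\end{aligned} \tag{7}$$

The second and third terms on the right have norms at most $\omega$ and $c_\mu\omega$. For the fourth, cut $[0,T)$ into $m$ equal intervals, and replace $y_k$ by the value of $y$ at the left end of the interval containing $k\mu$. This changes the term by at most $c_\mu\omega$. Each interval then contributes at most $2\varepsilon_\mu\|y\|$, because a sum of $A_k-R$ over consecutive indices is a difference of two partial sums. The right side of (7) therefore has norm at most

$$\Delta=\max_{n\le N}|r_n|+2m\varepsilon_\mu\|y\|+(1+2c_\mu)\omega.$$

Let $s_n=\max_{0\le j\le n}|e_j|$. Applying (7) at every index $j\le n$ gives

$$s_n\le\alpha^*s_n+\Delta+\mu\sum_{k<n}|X_k|^2s_k.$$

Move $\alpha^*s_n$ to the left and multiply by $\gamma$. Induction on $n$ now yields

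$$s_n\le\gamma\Delta\prod_{k<n}\big(1+\gamma\mu|X_k|^2\big)\le\gamma e^{\gamma c_\mu}\Delta.$$

Since $|y_{[t/\mu]}-y(t)|\le\omega$, (6) follows. ∎

The ODE $\dot w=\beta(P-Rw)$ with initial value $w_0$ has the solution

$$\mathcal W_\alpha(t)=W^*+e^{-\beta Rt}(w_0-W^*). \tag{8}$$

The next theorem contains [4, eqs. (2), (6), and (9)].

***Theorem 1:*** Under H1–H3, w.p. 1, for every $T>0$ and $\alpha^*\in(0,1)$,

$$\lim_{\mu\to0}\ \sup_{|\alpha|\le\alpha^*}\ \sup_{t\le T}\big|W_{[t/\mu]}-\mathcal W_\alpha(t)\big|=0. \tag{9}$$

*Proof:* By (2) and the integrated ODE, Lemma 1 applies with

$$x=W,\qquad y=\mathcal W_\alpha,\qquad f(t)=(1-\alpha)w_0+tP,\qquad r_n=\mu\sum_{k<n}(b_k-P).$$

Since $0<\beta\le\gamma$, (8) shows that one constant $C$ bounds $\mathcal W_\alpha$ and its derivative for all $|\alpha|\le\alpha^*$. The double supremum in (9) is thus at most

$$K_\mu\big(\varepsilon_\mu+Cm\varepsilon_\mu+CT/m\big).$$

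Let $\mu\to0$, using (3), and then let $m\to\infty$. ∎

We turn to the fluctuations. Define the gradient noise and its scaled partial sums by

$$Z_k=(D_k-X_k^TW^*)X_k,\qquad B_\mu(t)=\sqrt\mu\sum_{k<[t/\mu]}Z_k.$$

For processes, $\Rightarrow$ denotes weak convergence in the Skorokhod space on every $[0,T]$. As in [4], one of two further hypotheses is imposed.

H4) As $\mu\to0$, $B_\mu\Rightarrow B$, a zero mean Brownian motion with $E[B(1)B(1)^T]=R_L$.

H4′) $D_k=X_k^TW^*+U_{k+1}$ for an i.i.d. sequence $\{U_k\}$ that is independent of $\{X_k\}$.

The second is a special case of the first, by the classical martingale invariance principle: *if $\{Z_k\}$ is a stationary ergodic martingale difference sequence in $\mathbb R^d$ with $E|Z_0|^2<\infty$, then H4 holds with $R_L=E[Z_0Z_0^T]$* (see [15, Th. 23.1] and, for vectors, [16, ch. 7, Th. 1.4]). Indeed, under H1 and H4′, $U_1$ has mean zero and finite variance. The sequence $Z_k=U_{k+1}X_k$ is then stationary, ergodic, and square integrable, and $Z_k$ has mean zero given $U_1,\dots,U_k$ and the entire input. Hence H4 holds with $R_L=E[U_1^2]R$.

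Let $\overline W_k$ be the *noise-free run*, that is, the output of (1) with the same input and initial value when $D_k$ is replaced by $X_k^TW^*$. If $w_0=W^*$, then $\overline W_k=W^*$ for all $k$. For any $w_0$, the noise-free data have the same $R$ and $P$, so Theorem 1 shows that $\overline W$ follows the curve (8) toward $W^*$.

***Theorem 2:*** Assume H1–H3 and either H4 or H4′, and fix $\alpha\in(-1,1)$. As $\mu\to0$,

$$V_\mu(t):=\frac{W_{[t/\mu]}-\overline W_{[t/\mu]}}{\sqrt\mu}\ \Rightarrow\ V(t):=\beta\int_0^te^{-\beta R(t-s)}\,dB(s). \tag{10}$$

As $t\to\infty$, the law of $V(t)$ converges to $\mathcal N(0,\beta\Sigma)$, where

$$\Sigma=\int_0^\infty e^{-Rs}R_Le^{-Rs}\,ds. \tag{11}$$

*Proof:* Choose $\alpha^*\in(|\alpha|,1)$. Equation (5) is a linear ODE for $\int_0^ty$, and its solution is $y=\Gamma f$, where

$$(\Gamma f)(t)=\beta f(t)-\beta^2R\int_0^te^{-\beta R(t-s)}f(s)\,ds.$$

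Integration by parts gives $V=\Gamma B$. The maps $\Gamma$, $\|\cdot\|$, and $\omega_m$ are continuous in the uniform norm, and Skorokhod convergence to a continuous path is uniform. The continuous mapping theorem therefore gives

$$\Gamma B_\mu\Rightarrow V,\qquad \|\Gamma B_\mu\|\Rightarrow\|V\|,\qquad \omega_m(\Gamma B_\mu)\Rightarrow\omega_m(V).$$

Subtract from (2) the same identity for $\overline W$. Since $b_k-A_kW^*=Z_k$, Lemma 1 applies with

$$x=(W-\overline W)/\sqrt\mu,\qquad y=\Gamma B_\mu,\qquad f=B_\mu,\qquad r_n=0.$$

The dependence of $y$ on the data is harmless, because the lemma is deterministic. By (3), for fixed $m$, the right side of (6) converges in law to $K\omega_m(V)$. Thus, for every $\eta>0$,

$$\limsup_{\mu\to0}\Pr\big(\|V_\mu-\Gamma B_\mu\|\ge\eta\big)\le\Pr\big(K\omega_m(V)\ge\eta\big).$$

The right side tends to zero as $m\to\infty$, since $V$ is continuous. Hence $\|V_\mu-\Gamma B_\mu\|\to0$ in probability, and (10) follows.

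Finally, $V(t)$ is Gaussian with mean zero and covariance $\beta\int_0^{\beta t}e^{-Rs}R_Le^{-Rs}\,ds$. By H2, this tends to $\beta\Sigma$. ∎

If $q_i$ are orthonormal eigenvectors of $R$ with eigenvalues $\lambda_i$, then

$$\Sigma=\sum_{i,j}\frac{q_iq_i^TR_L\,q_jq_j^T}{\lambda_i+\lambda_j}.$$

Expanding $R_L$ in its own eigenvectors gives [4, eq. (11)]. Under H4′, $\Sigma=\tfrac12E[U_1^2]I$, which gives [4, eq. (12)].

*Remark 1:* At equilibrium ($w_0=W^*$), Theorem 2 says that $(W_{[t/\mu]}-W^*)/\sqrt\mu$ tends in law to $\mathcal N(0,\beta\Sigma)$ when first $\mu\to0$ and then $t\to\infty$. This is how we read the statement in [4] that $W_k$ is asymptotically Gaussian with mean $W^*$ and covariance $\mu\beta\Sigma$, since it is obtained there from an Ornstein–Uhlenbeck limit. For other initial values, the transient must be subtracted as in (10), because $\mathcal W_\alpha(t)\ne W^*$ at every finite $t$. We make no claim about $k\to\infty$ at fixed $\mu$.

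*Remark 2:* One can also center at the ODE, provided the noise along it has a limit. Suppose that

$$F_\mu(t):=\sqrt\mu\sum_{k<[t/\mu]}\big\{b_k-P-(A_k-R)\mathcal W_\alpha(k\mu)\big\}\ \Rightarrow\ F(t)$$

for a continuous process $F$. In the setting of Theorem 1, the second and third terms on the right of (7) are $O(\mu)$. Therefore $x_k=(W_k-\mathcal W_\alpha(k\mu))/\sqrt\mu$ satisfies (4) with $f=F_\mu$ and $\max_n|r_n|=O(\sqrt\mu)$. The proof of (10) then gives $x_{[t/\mu]}\Rightarrow(\Gamma F)(t)$.

## III. Other Algorithms with Momentum

Summing once is also effective for nonlinear updates. Consider

$$W_{k+1}=W_k+\mu H(W_k,Y_k)+\alpha(W_k-W_{k-1}),\qquad W_{-1}=W_0=w_0, \tag{12}$$

where $H$ is measurable but may be discontinuous. We assume that it is Lipschitz in the mean; see [17] for related work on discontinuous updates without momentum.

H5) $\{Y_k\}$ is stationary and ergodic, and $E|H(w,Y_0)|<\infty$ for every $w$. There is an $L>0$ such that, for every $w$ and $\delta>0$, some measurable function $\rho_{w,\delta}$ satisfies

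$$\sup_{|v-w|\le\delta}|H(v,\cdot)-H(w,\cdot)|\le\rho_{w,\delta}(\cdot),\qquad E[\rho_{w,\delta}(Y_0)]\le L\delta.$$

Then $h(w)=E[H(w,Y_0)]$ is $L$-Lipschitz. In this section, $\mathcal W_\alpha$ denotes the solution of $\dot w=\beta h(w)$ with initial value $w_0$. The proof below keeps the error inside a growing envelope, a device familiar from the differential equation method [18].

***Theorem 3:*** Under H5, the iterates (12) satisfy (9) w.p. 1, for every $T>0$ and $\alpha^*\in(0,1)$.

*Proof:* Fix rational $T$, $\alpha^*$, and $\eta>0$, and let $g(t)=\eta e^{4\gamma Lt}$. For $|\alpha|\le\alpha^*$, the curves $\mathcal W_\alpha(t)=\mathcal W_0(\beta t)$ are uniformly bounded and uniformly Lipschitz on $[0,T]$. We can therefore choose step functions $u=u_\alpha$ and $\delta$ with

$$|u-\mathcal W_\alpha|\le\eta,\qquad 2g\le\delta\le3g,$$

using one finite partition and one finite set of values for all $\alpha$. Write $u_k,\delta_k,g_k$ for the values at $k\mu$.

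Apply the ergodic theorem, as in (3), to the finitely many sequences corresponding to the values of $u$ and $\delta$. It gives, w.p. 1 and uniformly in $n\le N$ and $\alpha$,

$$\begin{aligned}\mu\sum_{k<n}H(u_k,Y_k)&=\int_0^{n\mu}h(u(s))\,ds+o(1),\\ \mu\sum_{k<n}\rho_{u_k,\delta_k}(Y_k)&\le L\int_0^{n\mu}\delta(s)\,ds+o(1).\end{aligned} \tag{13}$$

Let $e_n=W_n-\mathcal W_\alpha(n\mu)$, so that $e_0=0$. Summing (12) and subtracting the integrated ODE gives, for $1\le n\le N$,

$$e_n=\alpha e_{n-1}+\mu\sum_{k<n}H(W_k,Y_k)-\int_0^{n\mu}h(\mathcal W_\alpha(s))\,ds+O(\mu).$$

Suppose that $|e_k|\le g_k$ for all $k<n$. Then $|W_k-u_k|\le g_k+\eta\le\delta_k$ for these $k$, so H5 and (13) yield

$$\begin{aligned}|e_n|&\le\alpha^*g_n+L\int_0^{n\mu}(\delta(s)+\eta)\,ds+o(1)\\&\le\alpha^*g_n+4L\int_0^{n\mu}g(s)\,ds+o(1)=g_n-\eta/\gamma+o(1).\end{aligned}$$

The $o(1)$ term does not depend on $n$, $\alpha$, or the iterates. Once it is below $\eta/\gamma$, induction gives $|e_n|\le g_n\le\eta e^{4\gamma LT}$ for all $n\le N$ and $|\alpha|\le\alpha^*$. Since $\mathcal W_\alpha$ moves by $O(\mu)$ between grid points and $\eta$ is arbitrarily small, (9) follows. ∎

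*Example 1:* The parameter error of the sgn-sgn algorithm obeys (12) with $Y_k=(X_k,U_k)$ and

$$H(w,Y_k)=-\operatorname{sgn}(X_k)\operatorname{sgn}(X_k^Tw+U_k).$$

Let $\{X_k\}$ be stationary and ergodic with $E|X_0|<\infty$. Let $\{U_k\}$ be i.i.d., independent of the input, with a density bounded by $M$. Then $\{Y_k\}$ is ergodic, being the product of an ergodic and a mixing process.

Moving $w$ by at most $\delta$ can change the second sign only if $|X_k^Tw+U_k|\le\delta|X_k|$, an event of probability at most $2M\delta E|X_0|$. Taking $\rho_{w,\delta}$ to be $2\sqrt d$ times its indicator verifies H5 with $L=4\sqrt d\,ME|X_0|$, or any larger constant.

Thus, when $E|X_0|<\infty$, the convergence in probability stated in [4, Sec. III] holds almost surely. This moment is not listed there, although the stability matrix in [4, eq. (15)] requires it. We do not rederive the limiting variance of the sgn-sgn algorithm.

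## IV. Application to Linear Prediction

The example in [4, Sec. IV] is the stationary autoregression $X_{k+1}=aX_k+\nu_{k+1}$, where $|a|<1$ and the $\nu_k$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. With $D_k=X_{k+1}$, hypotheses H1 and H2 hold, $R=\sigma^2/(1-a^2)$, and $W^*=a$.

The innovations enter later inputs, so they are not independent of the entire input sequence. However, $Z_k=\nu_{k+1}X_k$ is a stationary ergodic, square integrable martingale difference sequence, and so H4 holds with $R_L=\sigma^2R$. For $w_0=0$, Theorems 1 and 2 give

$$\mathcal W_\alpha(t)=a\big(1-e^{-\beta Rt}\big),\qquad \operatorname{Var}V(t)=\frac{\beta\sigma^2}{2}\big(1-e^{-2\beta Rt}\big).$$

At $t=k\mu$, both the limiting trajectory and the variance $\mu\operatorname{Var}V(t)$ depend on the design parameters only through $\mu/(1-\alpha)$.

## V. Conclusions

One deterministic inequality compares the summed MLMS recursion with a linear integral equation. With the ergodic theorem, it gives the almost sure ODE limit on finite intervals, locally uniformly in the momentum factor. With an invariance principle for the gradient noise, it gives the Ornstein–Uhlenbeck limit and its long-time covariance. A related induction extends the ODE limit to updates that are Lipschitz in the mean.

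## References

[1] B. Widrow and S. D. Stearns, *Adaptive Signal Processing.* Englewood Cliffs, NJ: Prentice-Hall, 1985.

[2] J. G. Proakis, "Channel identification for high speed digital communications," *IEEE Trans. Automat. Contr.*, vol. AC-19, pp. 916–922, Dec. 1974.

[3] S. Roy and J. J. Shynk, "Analysis of the momentum LMS algorithm," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 38, Dec. 1990.

[4] R. Sharma, W. A. Sethares, and J. A. Bucklew, "Analysis of momentum adaptive filtering algorithms," *IEEE Trans. Signal Processing*, vol. 46, pp. 1430–1434, May 1998.

[5] R. Sharma, W. A. Sethares, and J. A. Bucklew, "Analysis of momentum adaptive filtering algorithms," Tech. Rep. ECE-95-6, Dept. Elect. Comput. Eng., Univ. Wisconsin, Madison, 1995.

[6] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inform. Theory*, vol. 39, pp. 966–978, May 1993.

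[7] K. Yuan, B. Ying, and A. H. Sayed, "On the influence of momentum acceleration on online learning," *J. Mach. Learn. Res.*, vol. 17, 2016; arXiv:1603.04136.

[8] N. B. Kovachki and A. M. Stuart, "Continuous time analysis of momentum methods," *J. Mach. Learn. Res.*, vol. 22, 2021; arXiv:1906.04285.

[9] Y. Lee, J. Zummo, and W. B. Wu, "A nonlinear time-series theory for constant-step SGD with momentum," arXiv:2610.16034, 2026.

[10] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

[11] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance.* Englewood Cliffs, NJ: Prentice-Hall, 1995.

[12] S.-J. Liu and M. Krstic, "Stochastic averaging in discrete time and its applications to extremum seeking," arXiv:1502.04940, 2015.

[13] D. Ruppert, "Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise," *Ann. Probab.*, vol. 10, pp. 178–187, 1982.

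[14] E. Berger, "An almost sure invariance principle for stochastic approximation procedures in linear filtering theory," *Ann. Appl. Probab.*, vol. 7, pp. 444–459, 1997.

[15] P. Billingsley, *Convergence of Probability Measures.* New York: Wiley, 1968.

[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence.* New York: Wiley, 1986.

[17] H. N. Chau, C. Kumar, M. Rásonyi, and S. Sabanis, "On fixed gain recursive estimators with discontinuity in the parameters," arXiv:1609.05166, 2016.

[18] L. Warnke, "On Wormald's differential equation method," arXiv:1905.08928, 2019.
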